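\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\FOM}{\mathsf{FO(M)}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\calT}{\mathcal T}
\newcommand{\bit}{\mathsf{bit}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\trunc}{trunc}
\DeclareMathOperator{\lnorm}{lnorm}
\DeclareMathOperator{\Exp}{Exp}

\title{Sign Tests Suffice for Expressing\\ Log-Precision Transformers in Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Translating transformers into logic is a way to bound what they can compute.
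\citet{ms-logic} showed that every log-precision transformer classifier is
equivalent to a sentence of first-order logic with majority quantifiers. Their
proof, and the later one of \citet{chiang25}, draw on the deep theorem that
division and iterated multiplication of long integers have uniform threshold
circuits. We give an elementary proof that uses neither this theorem nor
circuits. At log precision there are only polynomially many floats, so a formula
can search for the result of an operation instead of computing it. Checking a
candidate comes down to finding the sign of a sum, which we do by counting modulo
one small power of two. This one test handles summation, multiplication,
division, square root and, with the help of a harmonic sum, the exponential.
\end{abstract}

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\centering
To evaluate an operation, try every float $y$ and test one sign:\\[1.5ex]
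\begin{tabular}{lccccc}
Operation & $\sum_j u_j$ & $u\cdot v$ & $u/v$ & $\sqrt u$ & $\exp u$\\
\midrule
Test & $\sum_j u_j-y$ & $uv-y$ & $u-vy$ & $u-y^2$ & $u-\lambda(y)$
\end{tabular}
\end{minipage}}
\caption{The idea of the proof, shown for positive numbers. The result is the
largest float $y$ whose test is nonnegative. The function $\lambda$ approximates
$\ln$ by counting lattice points under a hyperbola.}
\label{fig:main}
\end{figure}

\section{Introduction}

Upper bounds on transformers identify problems that no amount of training will
let them solve. A central bound of this kind is due to \citet{ms-logic}. It says
that a transformer classifier computing with $O(\log n)$-bit floats on inputs of
length $n$ can be expressed in $\FOM$, first-order logic with majority. The logic
takes a few lines to define, but the known translations into it rest on
substantial circuit complexity. \emph{How much of that machinery is needed?}

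\citeauthor{ms-logic} compile the transformer into threshold circuits, arrange
the gates so that the wiring can be computed in logarithmic time, and apply the
equivalence of log-uniform $\TC^0$ with $\FOM$ \citep{bis}. The simplest proof we
know of is that of \citet{chiang25}, who replaces the gate-level construction by
closure of $\TC^0$ under composition. What remains is the arithmetic. He adds
floats by grouping their exponents into blocks and summing long integers, and he
evaluates square roots and exponentials by range reduction and power series. Both
proofs call on the uniform circuits for division and iterated multiplication of
\citet{hesse} and \citet{hab}, whose existence was a long-standing open problem.

We show that counting can replace all of this arithmetic. A log-precision float
fits in a constant number of position variables, so a formula can quantify over
the possible results of an operation. It only has to recognize the right one, and
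a sign test does that (Figure~\ref{fig:main}).

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Every log-precision transformer classifier accepts exactly the strings that
satisfy some $\FOM$ sentence.
\end{theorem}

\paragraph{What becomes simpler.}
The proof imports one textbook fact: $\FOM$ can do arithmetic on indices and count
tuples of them (Fact~\ref{fact}). Everything else is proved in
Sections~\ref{sec:prelim2} and~\ref{sec:proof}. There are no uniformity arguments,
guard bits or power series, and no number longer than $O(\log n)$ bits is ever
added or multiplied. Table~\ref{tab} compares the three proofs. Because we search
over all floats, we do not recover Chiang's further extension to polynomial
precision.

\begin{table}[t]
\centering\small
\caption{What each proof uses. HAB stands for uniform circuits for long division
or iterated multiplication.}
\label{tab}
\begin{tabular}{llll}
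\toprule
& \citet{ms-logic} & \citet{chiang25} & This paper\\
\midrule
Summation & long iterated addition & the same, in blocks & sign test\\
Division & HAB & HAB, guard bits & sign test\\
Square root & cited $\TC^0$ algorithm & power series, HAB & sign test\\
Exponential & multiply and shift & two series, HAB & harmonic sum, sign test\\
Assembly & uniform circuit layout & composition in $\TC^0$ & substitution\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Origins of the ideas.}
Working in a counting logic is not new. \citet{ccp} do so at fixed precision, and
the lecture notes of \citet{chiang24} present the log-precision bound in terms of
such a logic. \citet{ms-parallel} already exploit the scarcity of floats, through
lookup tables, and defining quotients and roots by search is folklore. Our sign
test adapts a device from the simulation of large weights by majority gates:
truncate the summands at every binary scale and reduce modulo small numbers
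\citep{ghr,hofmeister,gk}. Obtaining $\ln$ from a bounded sum and $\exp$ by
inversion is in the spirit of subrecursive analysis \citep{tz,swg}.
Lemma~\ref{lem:time} and its proof are due to \citet{bis}.

\paragraph{Contributions.}
The theorem is Merrill and Sabharwal's. We contribute a proof of it in two steps:
\begin{enumerate}
\item The sign of a sum of floats can be read off a single small residue
(Lemma~\ref{lem:sign}).
\item All the arithmetic of a transformer reduces to such signs
(Lemmas~\ref{lem:arith} and~\ref{lem:exp}).
\end{enumerate}

\section{Preliminaries: Transformers and \texorpdfstring{$\FOM$}{FO(M)}}

Throughout, the input is a string $x$ of length $n\ge1$ over a finite alphabet
$\Sigma$. Running times refer to deterministic multitape Turing machines that
receive $n$ and their other arguments in binary.

\subsection{Transformers}\label{sec:model}

We use the model of \citet{ms-logic}. The precision $p=p(n)$ is $O(\log n)$ and is
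computable in time $O(\log n)$. It need not be a power of two.

\paragraph{Floats.}
A \emph{float} is a number $\mu2^{\eps}$, with $\mu,\eps\in\mathbb Z$, stored as a
$p$-bit code. Zero is a float. We identify each float with its unique normalized
code. The layout of the bits will not matter: we only use that in time
$O(\log n)$ one can recognize a normalized code and extract $\mu$ and $\eps$ from
it.

For a real $z$, let $\trunc(z)$ be the float of largest absolute value between $0$
and $z$, inclusive. This also specifies overflow and underflow. The operations
$+$, $-$, $\cdot$, $/$, $\sqrt{\ }$ and $\sum$ return the truncation of the exact
result, or $0$ if that is undefined. In particular, a long sum is truncated only
once, as in \citet{ms-parallel}.

\paragraph{The exponential.}
The last bits of $\exp$ depend on the routine used, and the two earlier proofs
follow different conventions. We allow both.
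\begin{enumerate}
\item[(E1)] \citet{ms-logic} use a multiplication and a shift. We allow any fixed
composition of the operations above and maps computable in time $O(\log n)$.
\item[(E2)] \citet{chiang25} asks for an error of the order of the rounding error
and supplies a routine that achieves it. We also supply one
(Lemma~\ref{lem:exp}). It returns $\trunc(e^{u+\eta})$ with $|\eta|\le n^{-c}$,
for any constant $c$ chosen in advance.
\end{enumerate}

\begin{definition}\label{def:transformer}
A \emph{log-precision transformer} $\calT$ has $d$ layers, $h$ heads per layer,
model dimension $m$, and finitely many floating-point parameters. It computes as
follows, using the operations above. Write
$\lnorm(\mathbf z)=a(\mathbf z-\bar z)/\|\mathbf z-\bar z\|+b$, where $\bar z$ is
the mean of the coordinates of $\mathbf z$ and $a,b$ are parameters.
\begin{enumerate}
\item \underline{Embeddings:} The initial state at position $i$ is
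$\mathbf h_i=\mathbf V[x_i]+\pi(n,i)$, where $\mathbf V$ is a table of parameters
and $\pi$ is computable in time $O(\log n)$.
\item \underline{Self attention:} In each layer, each head obtains
$\mathbf q_i,\mathbf k_i,\mathbf v_i$ from $\lnorm(\mathbf h_i)$ by affine maps and
computes
\[
s_{ij}=\exp\Big(\frac{\mathbf q_i^\top\mathbf k_j}{\sqrt{m/h}}\Big),\qquad
Z_i=\sum_{j=1}^n s_{ij},\qquad
\mathbf a_i=\sum_{j=1}^n\frac{s_{ij}}{Z_i}\,\mathbf v_j .
\]
\item \underline{Activation block:} Let $\mathbf o_i$ be $\mathbf h_i$ plus an
affine function of the $h$ head outputs $\mathbf a_i$. The next state is
$\mathbf W_2\,\sigma(\mathbf W_1\lnorm(\mathbf o_i)+\mathbf b_1)+\mathbf b_2
+\mathbf o_i$, where the coordinatewise nonlinearity $\sigma$ is computable in
linear time.
\item \underline{Classifier head:} After $d$ layers, $\calT(x)=1$ if the score
$\mathbf w^\top\lnorm(\mathbf h_n)+b$ is positive, and $\calT(x)=0$ otherwise.
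\end{enumerate}
\end{definition}

\subsection{First-Order Logic with Majority}

\begin{definition}[\citealp{bis}]
The variables of $\FOM$ range over the positions $1,\dots,n$, and $1$ and $n$ are
available as constants. The atomic formulas are $i=j$, $i\le j$, $\bit(i,j)$,
which tests the $j$-th binary digit of $i$, and $\texttt a(i)$ for
$\texttt a\in\Sigma$, which tests whether $x_i=\texttt a$. Formulas are built from
these using $\neg,\wedge,\vee,\exists,\forall$ and the majority quantifier:
$\mathsf M i.\,\phi$ holds if at least $n/2$ positions $i$ satisfy $\phi$. A
\emph{sentence} is a formula without free variables.
\end{definition}

\begin{example}
The sentence $\texttt a(n)\wedge\mathsf M i.\,\texttt a(i)$ says that the last
token is $\texttt a$, as are at least half of all tokens.
\end{example}

\section{Main Result: From Log-Precision Transformers to
\texorpdfstring{$\FOM$}{FO(M)}}

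\begin{theorem}[\citealp{ms-logic}]\label{thm:main}
For every log-precision transformer $\calT$ whose parameters do not depend on $n$,
there is an $\FOM$ sentence $\phi$ such that, for all inputs $x$, $x$ satisfies
$\phi$ if and only if $\calT(x)=1$.
\end{theorem}

Appendix~\ref{app:variants} notes that the same proof covers causal masking, other
rounding rules, log-uniform weights of growing dimension, and every routine for
$\exp$ to which either earlier proof applies. Appendix~\ref{app:exact} treats the
exactly truncated exponential, which neither earlier proof addresses. That
extension needs deeper cited results. The proof of Theorem~\ref{thm:main} uses
neither appendix.

\section{Preliminaries for Proving Theorem~\ref{thm:main}}\label{sec:prelim2}

\subsection{Small Integers}\label{sec:small}

Assume $n\ge2$ for now. An integer quantity is \emph{small} if its absolute value
is below $n^k$ for a constant $k$. Its sign and base-$n$ digits fit in $k+1$
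position variables. We may therefore let variables range over small integers, with
a suitable constant $k$ for each variable.

\begin{definition}
A relation on small integers, possibly depending on $x$, is \emph{definable} if a
single $\FOM$ formula expresses it for all $x$. A function is \emph{definable} if
its values are small and its graph is definable.
\end{definition}

We usually suppress arguments: every definable quantity below may depend on $x$
and on further variables. The following standard fact is all that we import.

\begin{fact}[\citealp{bis}; see also \citealp{immerman,schweikardt}]\label{fact}
On small integers, order, addition, multiplication and the relation ``bit $t$ of
$|a|$ is $1$'' are definable. If $R(\vec a,\vec b)$ is definable, then so is the
count $\vec a\mapsto\#\{\vec b:R(\vec a,\vec b)\}$.
\end{fact}

Definable functions are closed under definition by cases, and under composition,
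since $G(F(a))=c$ means $\exists b.\,(F(a)=b\wedge G(b)=c)$. We use two more
constructions freely.

\paragraph{Search.}
The largest $b$ satisfying a definable $R$ is defined by
$R(b)\wedge\forall b'.\,(R(b')\to b'\le b)$, and the smallest likewise. This gives
quotients and remainders, as $\lfloor a/b\rfloor$ is the largest $q$ with
$qb\le a$ when $b>0$. It also gives any small nonnegative integer whose bits are
definable: search for the number that has those bits.

\paragraph{Small sums.}
If $N$ and $F$ are definable, so is $\sum_{j=1}^N F(j)$. With $j$ restricted to
$[1,N]$, it equals
\[
\#\{(j,b):0\le b<F(j)\}-\#\{(j,b):0\le b<-F(j)\}.
\]

\subsection{Log-Time Maps and Floats}

The model specifies $p$, $\pi$ and $\sigma$ by Turing machines, so we translate
those first.

\begin{lemma}\label{lem:time}
A function of small integers that is computable in time $O(\log n)$ is definable.
\end{lemma}

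\begin{proof}
A list of $O(\log n)$ transitions takes a constant number of bits per step, so it
is one small integer, and its $t$-th entry is definable. The position of a head
before step $t$ is a small sum of the earlier moves. The symbol in a cell before
step $t$ is the one written at the last earlier visit, which we find by search. If
there was no visit, it is the initial symbol: a bit of an argument, a separator or
a blank. So a formula can say that the states in the list lead from the start
state to a halting state, and that each transition reads the symbols then under
the heads. Only the true run has this property. Quantify over the list and read
the output bits from the final tape.
\end{proof}

The code of a float is small because $p=O(\log n)$. By Lemma~\ref{lem:time}, a
formula can thus quantify over all floats and refer to their $\mu$ and $\eps$. A
\emph{definable float} is one whose code is definable. More generally, a
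\emph{definable dyadic} is a quantity $\mu2^\eps$ with $\mu$ and $\eps$ definable.
Definable floats, definable integers and the parameters of $\calT$ are all
definable dyadics. So are the negation of a definable dyadic and the exact product
of two.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We will show that every value in the forward pass is a definable float. The main
tool is the sign test.

\begin{lemma}[Proof in Section~\ref{sec:sign}]\label{lem:sign}
Let $N,L\ge1$ be definable, and let $z_1,\dots,z_N$ be integers with $|z_j|<2^L$.
If $\sgn z_j$ and the relation ``bit $t$ of $|z_j|$ is $1$'' are definable in $j$
and $t$, then $\sgn\sum_j z_j$ is definable. In particular,
$\sgn\sum_{j=1}^N u_j$ is definable whenever $j\mapsto u_j$ is a definable dyadic.
\end{lemma}

Combined with search, it yields every numerical operation of the model.

\begin{lemma}[Proof in Section~\ref{sec:arith}]\label{lem:arith}
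If $N$ is definable and $u$, $v$ and $j\mapsto u_j$ are definable dyadics, then the
truncations of $\sum_{j=1}^N u_j$, $uv$, $u/v$ and $\sqrt u$ are definable floats.
\end{lemma}

\begin{lemma}[Proof in Section~\ref{sec:exp}]\label{lem:exp}
For every integer constant $c\ge1$, there is a definable map $\Exp$ on floats such
that each value $\Exp(u)$ equals $\trunc(e^{u+\eta})$ for some $|\eta|\le n^{-c}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write out Definition~\ref{def:transformer} separately for each layer, head and
coordinate, expanding $\exp$ into its steps under (E1). This gives a list of
assignments that does not depend on $n$. Each assignment produces an array of
floats indexed by at most two positions. By induction along the list, every array
is a definable function of its indices:
\begin{enumerate}
\item A coordinate of $\mathbf V[x_i]$ is one of finitely many constants, selected
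by the predicates $\texttt a(i)$.
\item A coordinate of $\pi(n,i)$, or the result of applying $\sigma$ or another
log-time map to earlier values, is definable by Lemma~\ref{lem:time}.
\item A sum, difference, product, quotient or square root of constants and earlier
values is definable by Lemma~\ref{lem:arith}. This includes the sums over $j$ in
attention.
\item An exponential under (E2) is definable by Lemma~\ref{lem:exp}.
\end{enumerate}
So the final score is a definable float, and some sentence $\psi$ says that it is
positive. To include the inputs of length one, take
\[
\phi\;=\;(n\ne1\wedge\psi)\;\vee\;
\Big(n=1\wedge\bigvee_{\texttt a\,:\,\calT(\texttt a)=1}\texttt a(1)\Big).
\qedhere
\]
\end{proof}

\subsection{Finding the Sign of a Sum by Counting}\label{sec:sign}

The summands may be exponentially large and may nearly cancel. We look at them at
finer and finer scales and stop as soon as their total is visibly nonzero. Until
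then the total is small, so it is enough to know it modulo a small number.

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Let $S=\sum_j z_j$. For $0\le t\le L$, drop the last $t$ bits of each summand and
set
\[
A_t=\sum_{j=1}^N\sgn(z_j)\,\big\lfloor |z_j|/2^t\big\rfloor .
\]
Then $A_L=0$ and $A_0=S$. Comparing term by term gives
\begin{equation}\label{eq:scales}
|S/2^t-A_t|<N\qquad\text{and, for $t<L$,}\qquad |A_t-2A_{t+1}|\le N .
\end{equation}
Let $Q=2^q$ be the least power of two with $Q\ge6N$, and let $r_t$ be the residue
of $A_t$ modulo $Q$ in $[-Q/2,Q/2)$. The number
$\lfloor|z_j|/2^t\rfloor\bmod Q$ is small and consists of bits $t,\dots,t+q-1$ of
$|z_j|$. So $r_t$ is the residue of a small sum, and it is definable. Let $t^*$ be
the largest $t\le L$ with $|r_t|\ge N$, or $0$ if there is none. We show that
\[
\sgn S=\sgn r_{t^*}.
\]

First, $r_t=A_t$ for $t^*\le t\le L$, by downward induction. Both are $0$ at
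$t=L$. If $t^*\le t<L$ and $r_{t+1}=A_{t+1}$, then $|A_{t+1}|<N$ by the choice of
$t^*$. By \eqref{eq:scales}, $|A_t|<3N\le Q/2$, so $r_t=A_t$.

If $t^*=0$, this gives $r_{t^*}=S$. Otherwise
$|A_{t^*}|\ge N>|S/2^{t^*}-A_{t^*}|$, so $S$ has the sign of $A_{t^*}=r_{t^*}$.

For dyadics $u_j=\mu_j2^{\eps_j}$, let $E$ be a power of $n$ bounding every
$|\eps_j|$, and take $z_j=2^Eu_j$. These are integers whose bit length is small.
Bit $t$ of $|z_j|$ is bit $t-\eps_j-E$ of $|\mu_j|$, or $0$ if that index is
negative.
\end{proof}

\subsection{Arithmetic by Search}\label{sec:arith}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
Division by zero and roots of negative numbers are handled by cases. Otherwise,
let $z$ be the exact result and let $y$ range over floats. For the four
operations, $\sgn(z-y)$ equals, respectively,
\[
\sgn\Big(\sum_j u_j-y\Big),\qquad \sgn(uv-y),\qquad \sgn(v)\sgn(u-vy),\qquad
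\begin{cases}\sgn(u-y^2)&y\ge0\\ 1&y<0.\end{cases}
\]
Each of these is definable by Lemma~\ref{lem:sign}. Now $y$ lies between $0$ and
$z$ exactly when $\sgn(y)\sgn(z-y)\ge0$. Among the floats with this property,
$\trunc(z)$ is the unique $y$ such that $|y|-|y'|\ge0$ for every other such $y'$.
That is one more sign test.
\end{proof}

\subsection{The Exponential by Search}\label{sec:exp}

To compare $e^u$ with $y$, we compare $u$ with $\ln y$. A Riemann sum for the
logarithm converges slowly, but a formula can afford polynomially many terms, and
that is enough for $O(\log n)$ bits.

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $B\ge2$ be a power of $n$ such that $\mu+2|\eps|\le B$ for every positive
float $\mu2^\eps$. Put $\delta=n^{-c}$ and $K=n^cB$. For $1\le a\le B$, define the
small sum
\[
\Lambda(a)=\sum_{k=K}^{aK-1}\big\lfloor K^2/k\big\rfloor .
\]
For $k\ge K$, both $\lfloor K^2/k\rfloor/K^2$ and
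$\ln(k+1)-\ln k=\int_k^{k+1}dt/t$ lie in $[1/k-1/K^2,\,1/k]$. Summing over the
$(a-1)K$ values of $k$ gives $|\Lambda(a)/K^2-\ln a|\le a/K$. Hence, for a
positive float $y=\mu2^\eps$,
\[
\lambda(y)=\frac{\Lambda(\mu)+\eps\Lambda(2)}{K^2}
\qquad\text{satisfies}\qquad
|\lambda(y)-\ln y|\le\frac{\mu+2|\eps|}{K}\le\delta .
\]
Let $\Exp(u)$ be the largest positive float $y$ with $\lambda(y)\le u$, or $0$ if
there is none. The condition is a sign test on
$K^2u-\Lambda(\mu)-\eps\Lambda(2)$, so $\Exp$ is definable.\footnote{If a
multiply-and-shift routine needs $\log_2e$ to a precision that grows with $n$, the
definable float $\trunc(K^2/\Lambda(2))$ provides it.}

Every positive float $y\le e^{u-\delta}$ passes the test, and every float that
passes is at most $e^{u+\delta}$. Therefore
$\trunc(e^{u-\delta})\le\Exp(u)\le e^{u+\delta}$. It follows that
$\Exp(u)=\trunc(z)$ for $z=\max\{\Exp(u),e^{u-\delta}\}$, and this $z$ lies in
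$[e^{u-\delta},e^{u+\delta}]$.
\end{proof}

\section{Conclusion}

We translated log-precision transformers into $\FOM$ using only index arithmetic
and counting. The proof shows why this logic suits this precision: quantifiers can
try every float, and counting can tell which one is right. It also makes the
theorem easy to extend. A new operation can be added to the architecture as soon
as its exact result can be compared with a candidate float inside the logic. We
have not tried to economize on quantifiers, and it would be interesting to know
how few nested majority quantifiers each layer requires.

\begin{thebibliography}{99}

\bibitem[Barrington et~al.(1990)]{bis}
D.~A.~M. Barrington, N.~Immerman, and H.~Straubing.
On uniformity within $\mathsf{NC}^1$.
\emph{Journal of Computer and System Sciences}, 41(3):274--306, 1990.

\bibitem[Chiang(2024)]{chiang24}
D.~Chiang. Transformers with softmax attention. Lecture notes, Chapter~7,
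University of Notre Dame, 2024.
\url{https://www3.nd.edu/~dchiang/teaching/tonn/2024/chapter7.pdf}.

\bibitem[Chiang(2025)]{chiang25}
D.~Chiang. Transformers in uniform $\TC^0$.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2409.13629.

\bibitem[Chiang et~al.(2023)]{ccp}
D.~Chiang, P.~Cholak, and A.~Pillay.
Tighter bounds on the expressivity of transformer encoders. In \emph{ICML}, 2023.

\bibitem[Goldmann et~al.(1992)]{ghr}
M.~Goldmann, J.~H{\aa}stad, and A.~Razborov.
Majority gates vs.\ general weighted threshold gates.
\emph{Computational Complexity}, 2:277--300, 1992.

\bibitem[Goldmann and Karpinski(1998)]{gk}
M.~Goldmann and M.~Karpinski.
Simulating threshold circuits by majority circuits.
\emph{SIAM Journal on Computing}, 27(1):230--246, 1998.

\bibitem[Hesse(2001)]{hesse}
W.~Hesse. Division is in uniform $\TC^0$. In \emph{ICALP}, 2001.

\bibitem[Hesse et~al.(2002)]{hab}
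W.~Hesse, E.~Allender, and D.~A.~M. Barrington.
Uniform constant-depth threshold circuits for division and iterated multiplication.
\emph{Journal of Computer and System Sciences}, 65(4):695--716, 2002.

\bibitem[Hofmeister(1996)]{hofmeister}
T.~Hofmeister. A note on the simulation of exponential threshold weights.
In \emph{COCOON}, 1996.

\bibitem[Immerman(1999)]{immerman}
N.~Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem[Merrill and Sabharwal(2023a)]{ms-parallel}
W.~Merrill and A.~Sabharwal.
The parallelism tradeoff: Limitations of log-precision transformers.
\emph{Transactions of the ACL}, 11:531--545, 2023.

\bibitem[Merrill and Sabharwal(2023b)]{ms-logic}
W.~Merrill and A.~Sabharwal.
A logic for expressing log-precision transformers. In \emph{NeurIPS}, 2023.

\bibitem[Nesterenko and Waldschmidt(1996)]{nw}
Yu.~Nesterenko and M.~Waldschmidt.
On the approximation of the values of exponential function and logarithm by
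algebraic numbers. \emph{Mat.\ Zapiski}, 2:23--42, 1996. arXiv:math/0002047.

\bibitem[Schweikardt(2005)]{schweikardt}
N.~Schweikardt. Arithmetic, first-order logic, and counting quantifiers.
\emph{ACM Transactions on Computational Logic}, 6(3):634--671, 2005.

\bibitem[Skordev et~al.(2012)]{swg}
D.~Skordev, A.~Weiermann, and I.~Georgiev.
$\mathcal M^2$-computable real numbers.
\emph{Journal of Logic and Computation}, 22(4), 2012.

\bibitem[Tent and Ziegler(2010)]{tz}
K.~Tent and M.~Ziegler. Computable functions of reals.
\emph{M\"unster Journal of Mathematics}, 3, 2010. arXiv:0903.1384.

\end{thebibliography}

\appendix

\section{Variants of the Model}\label{app:variants}

\paragraph{Masking and layer norm.}
For causal attention, set $s_{ij}=0$ when $j>i$, which is a definition by cases.
Moving the layer norm only changes the list of assignments.

\paragraph{Rounding.}
The proof of Lemma~\ref{lem:arith} compares the exact result with every float. It
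therefore also defines rounding up or down, and it detects overflow. For rounding
to nearest, replace $y$ in the tests by a midpoint $(y+y')/2$. Each test expands
to a sum of definable dyadics, so Lemma~\ref{lem:sign} still applies.

\paragraph{Log-uniform weights.}
\citet{ms-logic} extend their theorem to parameters that grow with $n$. Suppose
the dimensions are polynomial in $n$ and computable in time $O(\log n)$, and each
bit of each parameter is computable from $n$ and its index in time $O(\log n)$.
All of these are definable by Lemma~\ref{lem:time}. Treat coordinates as further
array indices. A matrix--vector product is then an array of products followed by a
sum over one index. The list of assignments again has constant length, and the
proof is unchanged.

\paragraph{Other routines for the exponential.}
The proof of Theorem~\ref{thm:main} uses only that the routine is definable. Both
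earlier proofs need theirs to be in log-uniform $\TC^0$, and every such routine is
definable. Indeed, log-uniform $\TC^0$ equals $\FOM$ \citep{bis}, so some sentence
decides bit $t$ of the result from the string that lists the bits of $u$ and $t$,
padded to length $n$. Replace its token predicates by formulas for those bits. The
finitely many inputs too short for this padding can be listed in $\phi$.

\section{The Exactly Truncated Exponential}\label{app:exact}

One may also ask for $\eta=0$ in Lemma~\ref{lem:exp}. This requires knowing how
close $e^u$ can come to a float, which is a question in transcendence theory. For
this extension alone we use two further results.
\begin{enumerate}
\item[(a)] There is an absolute integer constant $C\ge1$ with the following
property. If $H\ge1$, the rationals $u,y$ have numerators and denominators of
absolute value at most $2^H$, and $0<|u|\le H$, then $|e^u-y|\ge2^{-CH^2}$. This is
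Theorem~1 of \citet{nw} with, in their notation, $\theta=\beta=u$, $\alpha=y$,
$D=1$, $E=e$ and $\log A=\log B=H$.
\item[(b)] The bits of the product of $N$ given $N$-bit integers are expressible
in $\FOM$ \citep[Theorem~5.1]{hab}. By substitution, the bits of
$\prod_{j=1}^N|F(j)|$ are definable whenever $N$ and $F$ are.
\end{enumerate}

\begin{proposition}
The map $u\mapsto\trunc(e^u)$ on floats is definable. Hence
Theorem~\ref{thm:main} also holds with this exponential.
\end{proposition}

\begin{proof}
As in Lemma~\ref{lem:arith}, it suffices to define $\sgn(e^u-y)$ for floats $u,y$.
Let $H$ be a power of $n$ with $|\mu|+|\eps|\le H$ for every float $\mu2^\eps$. If
$u>H$, then $e^u$ exceeds every float. If $u<-H$, then $e^u$ lies strictly between
$0$ and every positive float. If $u=0$, test $1-y$.

Otherwise, let $K=(C+6)H^2$ and $P(u)=\sum_{k<K}u^k/k!$. By Taylor's theorem,
\[
|e^u-P(u)|\le e^HH^K/K!\le e^H(eH/K)^K\le2^{2H-K}<2^{-CH^2}.
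\]
So $\sgn(e^u-y)=\sgn(P(u)-y)$ by (a). Multiply $P(u)-y$ by $K!\,2^{HK}$. Each of
its $K+1$ terms becomes a product of at most $K+1$ definable integers, times a
power of two with a definable nonnegative exponent. The signs of these terms are
definable, their bit lengths are small, and their bits are definable by (b).
Lemma~\ref{lem:sign} gives the sign of their sum.
\end{proof}

\end{document}
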